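\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\rex}{r^{\mathrm{ext}}}
\newcommand{\rin}{r^{\mathrm{int}}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\clip}{\mathrm{clip}}

\title{Actor-Critic with Arbitrarily Evolving Reward:\\ Optimal Rates for Rewards That React to the Learner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

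\begin{abstract}
Curiosity bonuses, learned shaping terms and imitation discriminators are computed from the agent's own trajectories, and they are not linear in the features of its critic. We show that such rewards may change arbitrarily between episodes at no cost in the rate of learning. In every $d$-dimensional linear MDP with horizon $H$ and finitely many actions, a polynomial-time actor-critic method has regret $\tO(H^{5/2}\sqrt{dK})$ over $K$ episodes with high probability. The intrinsic reward may be any bounded function chosen with full knowledge of the past, and the bound does not depend on its complexity. No exploration assumption is made. The dependence on $d$ and $K$ is optimal even for a fixed reward. When the intrinsic reward moves by $v$ at every step of a single discounted trajectory, the optimal average regret is $\widetilde\Theta(\sqrt{d/T}+v)$ for a fixed discount factor. This identifies the largest speed that preserves the static rate. We also obtain global convergence for rewards trained by gradient descent on a convex loss, and we show that in tabular MDPs a TD(0) critic with weight decay suffices.
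\end{abstract}

\section{Introduction}

Most guarantees in reinforcement learning (RL) concern a reward that is fixed before training. Many practical agents optimize a reward that is rewritten while they learn. Three common cases are the following.

\begin{itemize}
\item \textbf{Reward Shaping:} A network trained on the visited states supplies a novelty bonus \citep{pathak,burda}.
\item \textbf{Adaptive Regularization:} The weight of a regularizer or constraint is tuned in response to the current policy \citep{haarnoja}.
\item \textbf{Learned Rewards:} A discriminator trained against the agent's trajectories serves as the reward \citep{ho}.
\end{itemize}

\citet{hu} modeled such methods as an actor-critic algorithm whose reward is updated by an arbitrary oracle, and asked what speed of change can be tolerated. They treat the change as a small perturbation and bound the norm of the policy gradient under an exploration assumption.

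Fast changes are studied in the literature on adversarial Markov decision processes (MDPs), but the examples above add two difficulties. The reward depends on the learner's data, and it comes from a class rich enough to memorize those data. Suppose that states never repeat, and let the reward be one on the states seen so far and zero elsewhere. A critic fitted to stored transitions sees the constant reward one, although every policy has value zero. Uniform convergence over value functions, the usual tool in large state spaces, is therefore unavailable. This leads to the question of this paper.

\begin{center}
\textit{How fast may a reward react to the learner before the optimal static rate is lost?}
\end{center}

We answer it for linear MDPs, comparing the learner with the globally best policy in hindsight. Between episodes there is no speed limit. Within a trajectory of length $T$, the limit is of order $\sqrt{d/T}$ per step.

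The method does not try to track the current value function. Its critic may be wrong by a constant in every episode. It is built so that its errors cancel when summed over time, which is enough for a slowly moving actor.

Our contributions are as follows.

\begin{itemize}
\item \textbf{Arbitrary Reward Evolution:} Theorem~\ref{thm:main} gives regret $\tO(H^{5/2}\sqrt{dK})$ with high probability. The reward is the sum of a linear extrinsic part, seen through bandit feedback, and an unrestricted intrinsic part. Both may be chosen adaptively.
\item \textbf{A Sharp Speed Limit:} Theorem~\ref{thm:speed} gives upper and lower bounds for rewards that change at every step under Markovian sampling. They match in the dimension, the number of steps and the speed, up to logarithms.
\item \textbf{Consequences and a Simple Tabular Method:} We obtain global convergence when the reward is trained alongside the policy (Corollary~\ref{cor:gradient}) and tracking of a moving optimum (Corollary~\ref{cor:tracking}). Theorem~\ref{thm:tabular} treats a single-loop TD(0) method.
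\end{itemize}

\section{Related Work}

\paragraph{Finite-time analysis of actor-critic methods.}
For a fixed reward, single-timescale methods are known to reach stationary points \citep{olshevsky} and, in tabular problems, optimal policies \citep{kumar,hamza}. \citet{hu} state that the stationarity rate $O(1/\sqrt T)$ survives when the mean squared increment $F_T$ of the reward parameter is $O(1/T)$. Their proof bounds $\sum_t\eta_t^{-2}$ by a constant, whereas this sum has order $T^2$ for their step sizes. With the correct value, the argument gives a term $\sqrt{TF_T}$, which does not vanish at that speed. We use none of their results. Theorem~\ref{thm:speed} shows that their threshold is the right one for regret in linear MDPs.

\paragraph{Adversarial tabular MDPs.}
With $S$ states per step and $A$ actions, \citet{jin20a} obtained regret $\tO(H^2S\sqrt{AK})$ under bandit feedback. \citet{tiapkin} reduced the factor $S$ to $\sqrt S$ under full information, and noted that their analysis relies on the rewards being fixed in advance. The factor $\sqrt S$ has since been obtained under bandit feedback \citep{kulkarni,levy}. \citet{litsuchiya} and \citet{zhang} attain the minimax rate, so their dependence on $H$ is better than ours. Theorem~\ref{thm:tabular} adds a very simple algorithm with a high-probability guarantee for adaptive rewards.

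\paragraph{Adversarial linear MDPs.}
Under full information, \citet{zhong} obtain regret of order $K^{3/4}$ without assuming linear rewards, and \citet{sherman} obtain order $\sqrt K$ for linear rewards. For linear rewards under bandit feedback, \citet{liu24} gave an inefficient $\sqrt K$ algorithm and an efficient $K^{3/4}$ algorithm. Efficient $\sqrt K$ algorithms are due to \citet{liu26} and \citet{kulkarni}, the latter with regret $\tO(d^3H^4\sqrt K)$; see also \citet{levy}. To our knowledge, no published bound of order $\sqrt K$ allows unrestricted rewards that depend on the learner's data. Ours does, and it has the optimal factor $\sqrt d$.

\paragraph{Techniques used here.}
Rejection sampling toward a frozen policy is due to \citet{schneider}. Estimating inverse probabilities from extra samples goes back to \citet{neubartok}, and \citet{kulkarni} introduced deliberate feedback delays in adversarial MDPs. Our exchangeability arguments are in the spirit of \citet{forster}. The regret decomposition follows \citet{cai} and \citet{shani}. Paying for local errors with bonuses follows \citet{luo}, and cutting the return at poorly covered pairs resembles the contraction of \citet{cassel}. The main new ingredients are the estimate in Proposition~\ref{prop:block} and the gradual way in which it is passed to the actor.

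\section{Preliminaries}

\subsection{Markov Decision Process}

An episodic MDP has a measurable state space $\mathcal S$, a set $\mathcal A$ of $A$ actions, a horizon $H$, an initial distribution $\rho$ and transition kernels $P_1,\dots,P_H$. The learner knows neither $\rho$ nor the kernels. It knows a feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$.

A policy $\pi=(\pi_h)_{h\le H}$ generates $s_1\sim\rho$, $a_h\sim\pi_h(\cdot|s_h)$ and $s_{h+1}\sim P_h(\cdot|s_h,a_h)$. We write $\E_\pi$ for the expectation over such a trajectory and $P_hf(s,a)=\int f\,\mathrm dP_h(\cdot|s,a)$. The map $\clip_c$ is the projection onto $[-c,c]$. The notation $\tO$ hides powers of logarithms of the parameters, including $A$.

\subsection{Evolving Reward}

Before episode $k$, an oracle chooses the reward
\[
r_{k,h}=\rex_{k,h}+\rin_{k,h},\qquad \rex_{k,h},\ \rin_{k,h}:\mathcal S\times\mathcal A\to[0,1].
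\]
It may use all earlier trajectories, all earlier random choices of the learner, and the policy $\pi_k$ about to be played. Let $\F_{k-1}$ describe everything that happens before episode $k$ starts, including the choice of $r_k$. All functions are jointly measurable in their arguments and the history.

The two parts are observed differently. At each visited pair, the learner sees a number $\hat r_h\in[0,1]$ with conditional mean $\rex_{k,h}(s_h,a_h)$. The intrinsic part is computed by the agent, so after episode $k$ the learner can evaluate $\rin_{k,h}$ at any pair.

Let $J_k(\pi)=\E_\pi\sum_h r_{k,h}(s_h,a_h)$. The regret is the random variable
\[
\Reg_K=\sup_\pi\sum_{k=1}^K\big(J_k(\pi)-J_k(\pi_k)\big).
\]

\subsection{Actor-Critic with Evolving Reward}\label{sec:alg}

Fix a confidence level $\delta\in(0,1)$. Let $L$ and $W$ be the smallest elements of $\{1,2,4,\dots\}$ with
\[
L\ge\log_2(512\,dAH^3K^2/\delta),\qquad W\ge\sqrt{dLK/H},
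\]
and set
\[
B=3H,\qquad M=16LB,\qquad \eta=\frac1{3MBW}.
\]
The algorithm works with the costs $3-r_{k,h}\in[1,3]$. It starts from the uniform policy, and the actor takes natural policy gradient steps:
\begin{equation}\label{eq:actor}
\pi_{k+1,h}(a|s)\propto\pi_{k,h}(a|s)\exp\big(-\eta\hQ_{k,h}(s,a)\big).
\end{equation}
We now construct the critic $\hQ_{k,h}$, which takes values in $[-M,M]$.

\paragraph{Least-squares weights.}
For a vector $\phi$ and a list $D=(x_1,\dots,x_m)$ in $\mathbb R^d$, let
\[
u(\phi;D)=\min\Big\{\|c\|_2^2:\ \sum_ic_ix_i=\phi\Big\},
\]
with $u=\infty$ if there is no such $c$. We say that $D$ \emph{covers} $\phi$ if $u(\phi;D)\le1$. In that case $c(\phi;D)$ denotes the minimizer, whose entries $c_i=\phi^\top(\sum_jx_jx_j^\top)^\dagger x_i$ are the weights of the least-squares prediction at $\phi$. Otherwise $c(\phi;D)=0$. Extending the list cannot increase $u$.

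\paragraph{Thinning.}
Phase $p$ consists of episodes $(p-1)W+1,\dots,pW$. Its reference policy $\mu_p$ is the first policy of phase $p-1$, with $\mu_1=\pi_1$. To \emph{thin} step $h$ of episode $k$ toward a policy $\mu$, toss a fresh coin and output $\phi(s_h,a_h)$ with probability
\[
\frac12\prod_{j\le h}\frac{\mu_j(a_j|s_j)}{\pi_{k,j}(a_j|s_j)},
\]
and the zero vector otherwise. In phase $p$, thinning toward $\mu_p$ gives the training vector $x_{k,h}$, and thinning toward $\mu_{p+1}$ gives the pilot vector $x'_{k,h}$.

\paragraph{Block lengths.}
Fix a phase $p\ge2$, a step $h$ and a pair $(s,a)$. For each power of two $n\in[2L,W/64]$, split the first $n/2$ pilot vectors of phase $p-1$ at step $h$ into $L$ batches of equal size. Say that $n$ \emph{passes} if every batch covers $\phi(s,a)$. The block length $n=n_{p,h}(s,a)$ is the smallest value that passes. If none passes, or if $p=1$, then $n=\infty$.

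If $n<\infty$, divide the phase into consecutive blocks of $n$ episodes. All but the last are called the \emph{estimated blocks} of $(h,s,a)$. If episode $k$ lies in an estimated block, put
\[
\chi_{k,h}(s,a)=1,\qquad \beta_{k,h}(s,a)=64n/W\le1 .
\]
Otherwise both are zero.

\paragraph{Optimistic returns.}
After episode $k$, set $G_{H+1}=0$ and compute backward
\begin{equation}\label{eq:return}
\tilde y_h=3-\hat r_h+G_{h+1},\qquad G_h=\chi_{k,h}\cdot\big(\tilde y_h-\rin_{k,h}-\beta_{k,h}\big),
\end{equation}
where the functions are evaluated at $(s_h,a_h)$. The label is $y_{k,h}=\tilde y_h$ if the training vector was accepted, and $y_{k,h}=0$ otherwise.

\paragraph{Block estimates.}
Let $I=\{t+1,\dots,t+n\}$ be an estimated block of $(h,s,a)$. At the end of episode $t+2n$, draw $m$ uniformly from $\{n/2+1,\dots,n\}$, using one draw for all pairs that share $h$ and $I$. Let $g=(x_{t+n+1,h},\dots,x_{t+n+m-1,h})$. These vectors come from the block \emph{after} $I$. Define
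\begin{equation}\label{eq:block}
Y_I^\circ=m\sum_{k\in I}c_1\big(\phi(s,a);(x_{k,h},g)\big)\,y_{k,h},\qquad Y_I=\clip_{B^2W}(Y_I^\circ).
\end{equation}

\paragraph{Installments.}
The estimate $Y_I$ is passed to the actor in $\tau_I=\max\{n,\lceil|Y_I|/B\rceil\}$ equal installments, during the episodes $I^+=\{t+2n+1,\dots,t+2n+\tau_I\}$. Each installment has absolute value at most $B$. The critic is
\begin{equation}\label{eq:critic}
\hQ_{k,h}(s,a)=\clip_M\Bigg(\sum_{I:\,k\in I^+}\frac{Y_I}{\tau_I}-\chi_{k,h}(s,a)\Big(\rin_{k,h}(s,a)+\frac{\beta_{k,h}(s,a)}2\Big)\Bigg),
\end{equation}
where $I$ ranges over the estimated blocks of $(h,s,a)$ in all phases.

\begin{algorithm}[htb]
\caption{Actor-Critic with a Look-Ahead Least-Squares Critic}\label{alg:main}
\begin{algorithmic}
\STATE Initialize $\pi_1$ to be uniform
\FOR{$k=1,\dots,K$}
\STATE The oracle chooses $r_k$
\STATE Play $\pi_k$ and observe $(s_h,a_h,\hat r_h)_{h\le H}$
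\STATE Store the thinned vectors $x_{k,h},x'_{k,h}$ and the labels $y_{k,h}$ from (\ref{eq:return})
\STATE Draw and store $m$ for every block whose successor has just ended
\STATE Define $\hQ_k$ by (\ref{eq:critic}) and $\pi_{k+1}$ by (\ref{eq:actor})
\ENDFOR
\end{algorithmic}
\end{algorithm}

The critic and the policy are evaluated from the stored data, and only at visited states. A run needs $\mathrm{poly}(d,A,H,K,L)$ arithmetic operations and evaluations of intrinsic rewards.

\section{Main Results}

\subsection{Assumptions}

We use the linear MDP model of \citet{jin20b}.

\begin{assumption}[Linear Dynamics]\label{as:P}
For every $h$ there is a vector $\psi_h$ of $d$ finite signed measures with $P_h(\cdot|s,a)=\phi(s,a)^\top\psi_h(\cdot)$.
\end{assumption}

\begin{assumption}[Linear Extrinsic Reward]\label{as:r}
For every $k$ and $h$ there is an $\F_{k-1}$-measurable vector $\xi_{k,h}$ with $\rex_{k,h}=\phi^\top\xi_{k,h}$.
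\end{assumption}

A tabular MDP satisfies both assumptions with $d=SA$. The intrinsic reward only has to be bounded, so a term such as $-\log\pi_k(a|s)$ is allowed after clipping and rescaling. There is no condition on mixing, on coverage or on the eigenvalues of a feature covariance.

\subsection{Main Results}

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, under Assumptions~\ref{as:P} and~\ref{as:r} and for every reward oracle, Algorithm~\ref{alg:main} satisfies
\[
\Reg_K\le C\,H^{5/2}L^{5/2}\sqrt{dK}
\]
with probability at least $1-\delta$. Here $L=O(\log(2dAHK/\delta))$.
\end{theorem}

\paragraph{Interpretation of Theorem~\ref{thm:main}:}
\begin{itemize}
\item \textbf{Static-Reward Case:} The uniform mixture of $\pi_1,\dots,\pi_K$ is $\tO(H^{5/2}\sqrt{d/K})$-optimal. The minimax regret is $\Omega(H^{3/2}\sqrt{dK})$ already for tabular MDPs \citep{domingues}. The bound is thus optimal in $d$ and $K$ up to logarithms, and a factor $H$ remains open.
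\item \textbf{Evolving-Reward Case:} The same bound holds when a network of any size is retrained on all past trajectories after every episode and used as the intrinsic reward.
\end{itemize}

\paragraph{Rewards that change at every step.}
Now take a single kernel $P$ satisfying Assumption~\ref{as:P} and a discount factor $\gamma$. As in \citet{hu}, the data form one trajectory with $s_1\sim\rho$. The next state is drawn from $P(\cdot|s_t,a_t)$ with probability $\gamma$, and is a restart from $\rho$ otherwise. The learner sees the restarts.

The reward is $r_t=\rex+\rin_t$, where $\rex$ is fixed and linear. The function $\rin_0$ is fixed, and the oracle chooses $\rin_t$ after seeing the history up to $s_t$. Let $\nu^\pi$ be the normalized discounted state-action distribution of $\pi$. Define the average regret and the average speed by
\[
\mathcal R_T=\frac1T\sup_\pi\sum_{t=1}^T\Big(\int r_t\,\mathrm d\nu^\pi-r_t(s_t,a_t)\Big),\qquad v_T=\frac1T\sum_{t=1}^T\|r_t-r_{t-1}\|_\infty .
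\]

\begin{theorem}\label{thm:speed}
Let $\gamma\in[1/2,1)$ and $T\ge1/(1-\gamma)$.
\begin{enumerate}
\item Algorithm~\ref{alg:main}, run on the segments between restarts, satisfies with probability at least $1-\delta$
\[
\mathcal R_T=\tO\Bigg(\frac1{(1-\gamma)^2}\sqrt{\frac dT}+\frac{v_T}{1-\gamma}\Bigg).
\]
\item If $d\ge4$ and $T\ge4d/(1-\gamma)$, every learner has $\E\mathcal R_T=\Omega\big(\sqrt{d/((1-\gamma)T)}\big)$ on some instance with $v_T=0$ and $A\le d$.
\item Let $j\le1/(1-\gamma)$ be a positive integer and let $0\le v\le1/j$. There is an instance with $d=2j+2$, $A=2$ and $v_T\le v$ on which every learner has $\E\mathcal R_T\ge jv(1-j/T)/32$.
\end{enumerate}
\end{theorem}

For fixed $\gamma$, the optimal average regret at speed $v$ is therefore $\widetilde\Theta(\sqrt{d/T}+v)$. It vanishes if and only if $v\to0$. Up to logarithms, it keeps the static rate if and only if $v=O(\sqrt{d/T})$.

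The next result covers a reward trained together with the policy. We return to the episodic model and use the two-player formulation of \citet{zahavy}. Fix the extrinsic reward, and let $\rin_\varphi$ depend on a parameter $\varphi$ in a compact convex set $\Omega$ of Euclidean diameter $D$. Let $J_\varphi$ be the value under the total reward. For a function $f$ on $\Omega$ and a mixture of policies $\pi$, define
\[
\Phi(\pi)=\min_{\varphi\in\Omega}\big\{J_\varphi(\pi)+f(\varphi)\big\}.
\]

\begin{corollary}\label{cor:gradient}
Suppose that, for every trajectory, the loss $\ell(\varphi)=\sum_h\rin_{\varphi,h}(s_h,a_h)+f(\varphi)$ is convex and differentiable with $\|\nabla\ell\|_2\le G$. Run Algorithm~\ref{alg:main} with $\delta=1/(2K)$ and
\[
\varphi_{k+1}=\mathrm{Proj}_\Omega\Big(\varphi_k-\frac D{G\sqrt K}\nabla\ell_k(\varphi_k)\Big),
\]
where $\ell_k$ is the loss of episode $k$. Then the uniform mixture $\bar\pi$ of $\pi_1,\dots,\pi_K$ satisfies
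\[
\sup_\pi\Phi(\pi)-\E\Phi(\bar\pi)\le\tO\big(H^{5/2}\sqrt{d/K}\big)+2DG/\sqrt K .
\]
\end{corollary}

The complexities of the dynamics and of the reward class add, and the reward model need not use the features $\phi$. For example, take a tabular MDP with no extrinsic reward and a target occupancy measure $q^E$. Let $\Omega=[0,1]^{HSA}$, $\rin_\varphi=\varphi$ and $f(\varphi)=-\langle q^E,\varphi\rangle$. Then $\Phi(\pi)=-\frac12\|q^\pi-q^E\|_1$, where $q^\pi$ is the occupancy measure of $\pi$. Matching $q^E$ to accuracy $\epsilon$ thus takes $\tO(H^5SA/\epsilon^2)$ episodes. The approach of \citet{xu}, through reward-free exploration, takes $\tO(H^3S^2A/\epsilon^2)$.

One may also compare each $\pi_k$ with the optimal policy for its own reward.

\begin{corollary}\label{cor:tracking}
Suppose that $\sum_{k<K}\|r_{k+1}-r_k\|_\infty\le vK$ surely, where $0<v\le2$. Restart Algorithm~\ref{alg:main} every $\min\{K,\lceil H(d/v^2)^{1/3}\rceil\}$ episodes, with confidence level $\delta/K$. With probability at least $1-\delta$,
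\[
\frac1K\sum_{k=1}^K\Big(\sup_\pi J_k(\pi)-J_k(\pi_k)\Big)=\tO\Big(H^{5/2}\sqrt{d/K}+H^2(dv)^{1/3}\Big).
\]
\end{corollary}

The order $(dv)^{1/3}$ is unavoidable already for $d$-armed bandits \citep{besbes}.

\paragraph{A TD(0) critic for tabular MDPs.}
With $S$ states, the critic can be much simpler. Let $c_h=(2-\hat r_h-\rin_{k,h}(s_h,a_h))/(2H)$ be the observed cost. Start from $\hQ_1=0$ and the uniform policy, and write $\hV_{k,h}(s)=\sum_a\pi_{k,h}(a|s)\hQ_{k,h}(s,a)$ and $\hV_{k,H+1}=0$. After episode $k$, update
\begin{equation}\label{eq:td}
\begin{aligned}
\hQ'_{k,h}(s,a)&=\begin{cases}c_h+\hV_{k,h+1}(s_{h+1})&\text{if }(s,a)=(s_h,a_h),\\ \hQ_{k,h}(s,a)&\text{otherwise,}\end{cases}\\
\hQ_{k+1}&=e^{-2\theta}\hQ'_k,\qquad\quad \pi_{k+1}\propto\pi_k\exp(-\theta\hQ_k/H).
\end{aligned}
\end{equation}
This is TD(0) with step size one and weight decay. Keeping a value until the next visit acts like the resampling of \citet{neubartok}. The decay plays the role of the recency bonus of \citet{sutton} and of implicit exploration \citep{neu}.

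\begin{theorem}\label{thm:tabular}
Let $\Lambda=H\log A+\log(2HSA/\delta)$ and $\theta=\sqrt{\Lambda/(SAK)}$. For every reward oracle, the updates (\ref{eq:td}) give $\Reg_K=O(H^2\sqrt{SAK\Lambda})$ with probability at least $1-\delta$.
\end{theorem}

\subsection{Proof Sketch of the Main Theorem}

The full proof is in Appendix~\ref{app:main}, and the other results are proved in Appendix~\ref{app:rest}. The returns (\ref{eq:return}) are samples of the following $\F_{k-1}$-measurable functions, where $V_{k,H+1}=0$:
\begin{equation}\label{eq:values}
\begin{aligned}
U_{k,h}&=3-\rex_{k,h}+P_hV_{k,h+1},\qquad Q_{k,h}=U_{k,h}-\rin_{k,h},\\
V_{k,h}(s)&=\sum_a\pi_{k,h}(a|s)\,\chi_{k,h}(s,a)\big(Q_{k,h}(s,a)-\beta_{k,h}(s,a)\big).
\end{aligned}
\end{equation}
The function $U_{k,h}$ is linear in $\phi$, however complicated $V_{k,h+1}$ may be. Thinning makes the training vectors of phase $p$ at step $h$ independent with a common law $\nu_{p,h}$. This law is the equal mixture of a point mass at zero and the law of $\phi(s_h,a_h)$ under $\mu_p$.

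Call a finite block length $n=n_{p,h}(s,a)$ \emph{sound} if $n/(2L)$ independent draws from $\nu_{p,h}$ cover $\phi(s,a)$ with probability at least $1/2$. Soundness is determined before phase $p$ starts.

\begin{proposition}\label{prop:block}
Suppose $W\le K$. Let $I=\{t+1,\dots,t+n\}$ be an estimated block of $(h,s,a)$ with sound length, and let $U_I=\sum_{k\in I}U_{k,h}(s,a)$. Then
\[
\big|\E[Y_I-U_I\mid\F_t]\big|\le\frac{3n^2}W,\qquad \E[Y_I^2\mid\F_t]\le9n^2B^2 .
\]
\end{proposition}

The bias is small because each label is weighted using only vectors drawn after its reward was chosen. The second bound is the delicate one. All $n$ terms of (\ref{eq:block}) share the list $g$, and the triangle inequality gives only $n^3B^2$. We gain a factor $n$ from an orthogonality property of leave-one-out weights and from the random choice of $m$.

\paragraph{Step 1: Bounding the Critic Error.}
Fix a state. Bias, noise and delay each cost $O(n/W)$ per episode, and the bonus $\beta$ pays for all three. Summed over time, the critic is then nearly a lower bound on $Q_{k,h}$ at every action, while its average under $\pi_k$ is nearly an upper bound on $V_{k,h}$.

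\paragraph{Step 2: Bounding the Actor Error.}
The critic is bounded, so the usual guarantee for exponential weights holds at every state. All state distributions of a linear MDP are at most $2d$ times one fixed measure. This extends the bound to all comparison policies without a covering argument.

\paragraph{Step 3: Bounding the Cost of Optimism.}
The average block length along the learner's trajectories is $\tO(d)$. Each phase therefore costs $\tO(H^2d)$, and the choice of $W$ balances this against the actor error $\tO(H^3W)$.

\section{Conclusion}

In linear MDPs, a reward may be rebuilt from the learner's data after every episode without changing the optimal dependence of the regret on $d$ and $K$. A speed limit appears only when the reward reacts within a trajectory, and its order is $\sqrt{d/T}$.

The results have limits. The dependence on the horizon is probably not optimal, and Theorem~\ref{thm:main} assumes exactly linear dynamics. The guarantees concern regret and averaged policies, and we make no claim about the last iterate. Finally, Algorithm~\ref{alg:main} stores its data. It would be useful to know whether a linear critic as light as (\ref{eq:td}) can attain the same bound.

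\appendix

\section{Preliminary Lemmas}

The first lemma is Theorem~2.2 of \citet{cbl}. The others are proved in Appendix~\ref{app:rest}.

\begin{lemma}\label{lem:hedge}
Let $q_1$ be uniform on $\mathcal A$ and $q_{k+1}\propto q_ke^{-\eta f_k}$, where each $f_k$ takes values in an interval of length $R$. Then $\sum_{k\le N}(\langle q_k,f_k\rangle-f_k(a))\le(\log A)/\eta+\eta R^2N/8$ for every $a$.
\end{lemma}

\begin{lemma}\label{lem:chernoff}
Let $Z_1,\dots,Z_N\in[0,1]$ be adapted to a filtration $(\mathcal G_i)$. With probability at least $1-\delta$, we have $\sum_iZ_i\le2\sum_i\E[Z_i|\mathcal G_{i-1}]+\log(1/\delta)$.
\end{lemma}

\begin{lemma}\label{lem:cover}
If $x_0,\dots,x_m\in\mathbb R^d$ are i.i.d., then $(x_1,\dots,x_m)$ fails to cover $x_0$ with probability at most $2d/(m+1)$.
\end{lemma}

\begin{lemma}\label{lem:dominate}
For every $h$ there is a probability measure $\lambda_{h+1}$ with $P_h(\cdot|s,a)\le2d\lambda_{h+1}$ for all $(s,a)$. With $\lambda_1=\rho$, the law of $s_h$ under any policy is therefore at most $2d\lambda_h$.
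\end{lemma}

\begin{lemma}\label{lem:sampling}
Let episode $k$ lie in phase $p$.
\begin{enumerate}
\item One actor update changes each log-probability by at most $2/(3BW)$. The likelihood ratio of any trajectory prefix between $\pi_k$ and either $\mu_p$ or $\mu_{p+1}$ lies in $[1/2,2]$.
\item Given $\F_{k-1}$, the vectors $x_{k,h}$ and $x'_{k,h}$ have laws $\nu_{p,h}$ and $\nu_{p+1,h}$.
\item We have $1\le Q_{k,h}\le U_{k,h}\le B$, and $V_{k,h}$ and $y_{k,h}$ lie in $[0,B]$. There is an $\F_{k-1}$-measurable $w_{k,h}$ with $U_{k,h}=\phi^\top w_{k,h}$ and $\E[y_{k,h}|\F_{k-1},x_{k,h}]=x_{k,h}^\top w_{k,h}$.
\end{enumerate}
\end{lemma}

\section{Proof of Main Theorem}\label{app:main}

If $K<\max\{H,4dL\}$, the theorem follows from $\Reg_K\le2HK$. Otherwise $W\le2\sqrt{dLK/H}\le K$. Append episodes with zero reward until the number of episodes is a multiple $\bar K\le2K$ of $W$. This does not change the regret.

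Since $\tau_I\le BW$, all installments end by time $K'=\bar K+BW\le5HK$. For the analysis, continue (\ref{eq:actor}) and (\ref{eq:critic}) up to $K'$, with $\chi_{k,h}=0$ for $k>\bar K$. We will use that $L\ge16$, that $\eta B^2W=1/(48L)$, and that
\begin{equation}\label{eq:mgf}
\E e^{Z}\le\exp(\E Z+\E Z^2)\qquad\text{whenever }|Z|\le1 .
\end{equation}

\subsection{Step 1: Bounding the Critic Error}

In this step $h$ and $s$ are fixed and omitted from the notation.

\begin{theorem}[Critic Update]\label{thm:critic}
With probability at least $1-4AK'2^{-L}$,
\begin{align}
\sum_{k\le K'}\hQ_k(a)&\le\sum_{k\le\bar K}Q_k(a)+\frac L\eta\qquad\text{for all }a,\label{eq:c1}\\
\sum_{k\le\bar K}V_k&\le\sum_{k\le K'}\langle\pi_k,\hQ_k\rangle+\frac L\eta.\label{eq:c2}
\end{align}
\end{theorem}

\begin{proof}
For a block $I$, the symbols $t$, $n$ and $\beta=64n/W$ refer to that block.

\emph{Soundness.} Given the history at the start of phase $p-1$, the pilot vectors of that phase are i.i.d.\ with law $\nu_{p,h}$. A length whose batches cover with probability less than $1/2$ thus passes with probability at most $2^{-L}$. There are at most $\bar K$ pairs of a phase and a length. Hence, except with probability $A\bar K2^{-L}$, all finite block lengths at $s$ are sound. Below we form sums over blocks of sound length only. On this event they include all estimated blocks.

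\emph{A concentration bound.} Let $\mathcal I_p(a)$ be the set of estimated blocks of action $a$ in phase $p$ if their length is sound, and the empty set otherwise. Suppose each such block carries a bounded $\F_{t+2n}$-measurable variable $X_I$ with
\begin{equation}\label{eq:hyp}
\E[e^{2X_I}\mid\F_t]\le1 .
\end{equation}
Let $\omega_p$ be a distribution on $\mathcal A$ that is determined at the start of phase $p$. We claim that
\begin{equation}\label{eq:conc}
\PP\Bigg(\sum_p\sum_a\omega_p(a)\sum_{I\in\mathcal I_p(a)}X_I>L\Bigg)\le e^{-L}.
\end{equation}
Condition on the start of phase $p$ and fix $a$. The variable of a block is known when the next block but one begins. By successive conditioning, $\exp(2\sum X_I)$ has mean at most one when the sum runs over the odd-numbered blocks, and likewise for the even-numbered blocks. By the Cauchy--Schwarz inequality, $\exp(\sum_{I\in\mathcal I_p(a)}X_I)$ has mean at most one. Convexity gives the same bound for the exponential of the $\omega_p$-average. All these variables are known at the end of the phase, so we may multiply over phases. Markov's inequality proves (\ref{eq:conc}).

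\emph{The clipping in (\ref{eq:critic}) is inactive.} Fix $a$ and $k\le K'$, and consider a block with $t+2n<k$. Since $\tau_I\le n+|Y_I|/B$, the event $k\in I^+$ implies $k-t\le3n+|Y_I|/B$. Proposition~\ref{prop:block} gives $\E[|Y_I|\mid\F_t]\le3nB$, so this event has conditional probability at most $6n/(k-t)$. Therefore
\[
X_I=\frac12\Big(\mathbf 1\{k\in I^+\}-\frac{12n}{k-t}\Big)
\]
satisfies (\ref{eq:hyp}). Put $X_I=0$ for the other blocks. The blocks of $a$ are disjoint, so
\[
\sum_{I:\,t+2n<k}\frac n{k-t}\le\sum_{i<k}\frac1{k-i}\le1+\log K'\le L .
\]
By (\ref{eq:conc}) with a point mass at $a$, at most $14L$ installments are due at time $k$, except with probability $e^{-L}$. The argument of $\clip_M$ then has absolute value at most $14LB+3/2\le M$. This holds for all $a$ and $k$ except with probability $AK'e^{-L}$.

\emph{Proof of (\ref{eq:c1}).} When the clipping is inactive,
\[
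\sum_{k\le K'}\hQ_k(a)=\sum_I\Big(Y_I-U_I-\frac{n\beta}2\Big)+\sum_{k\le\bar K}\chi_k(a)Q_k(a).
\]
The last sum is at most $\sum_kQ_k(a)$. Let $X_I=\eta(Y_I-U_I-n\beta/2)$. We have $2\eta|Y_I-U_I|\le4\eta B^2W\le1$, and Proposition~\ref{prop:block} gives
\begin{equation}\label{eq:second}
\E[(Y_I-U_I)^2\mid\F_t]\le16n^2B^2 .
\end{equation}
By (\ref{eq:mgf}),
\[
\log\E[e^{2\eta(Y_I-U_I)}\mid\F_t]\le2\eta\Big(\frac{3n^2}W+32\eta n^2B^2\Big)\le2\eta\cdot\frac{4n^2}W\le2\eta\cdot\frac{n\beta}2 .
\]
Thus (\ref{eq:hyp}) holds. By (\ref{eq:conc}), inequality (\ref{eq:c1}) holds for all $a$ outside a further event of probability $Ae^{-L}$.

\emph{Proof of (\ref{eq:c2}).} When the clipping is inactive, the intrinsic rewards cancel and
\[
\sum_{k\le\bar K}V_k-\sum_{k\le K'}\langle\pi_k,\hQ_k\rangle=\sum_a\sum_IR_I,
\]
where
\[
R_I=\sum_{k\in I}\pi_k(a)\Big(U_k(a)-\frac\beta2\Big)-\frac{Y_I}{\tau_I}\sum_{k\in I^+}\pi_k(a).
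\]
For $t<k\le t+2n+\tau_I$, Lemma~\ref{lem:sampling} gives $|\log(\pi_k(a)/\pi_{t+1}(a))|\le2(k-t)/(3BW)\le1$. It follows that $|\pi_k(a)/\pi_{t+1}(a)-1|\le4(k-t)/(3BW)$. Hence, on every sample path,
\[
R_I\le\pi_{t+1}(a)\Big(Z_I-\frac{n\beta}2\Big),\qquad Z_I=U_I-Y_I+\Gamma_I,\qquad \Gamma_I=\frac4{3BW}\Big(n^2B+3n|Y_I|+\frac{Y_I^2}B\Big).
\]
The variable $Z_I$ is $\F_{t+2n}$-measurable. From $n\le W$ and $|Y_I|\le B^2W$ we get $\Gamma_I\le4B^2W$ and $|Z_I|\le6B^2W$. Proposition~\ref{prop:block} gives $\E[\Gamma_I|\F_t]\le26n^2/W$. Together with (\ref{eq:second}), this yields
\[
\E[Z_I|\F_t]\le\frac{29n^2}W,\qquad \E[Z_I^2|\F_t]\le32n^2B^2+2\cdot4B^2W\cdot\frac{26n^2}W=240n^2B^2 .
\]
For a block in phase $p$, let $\zeta=2\eta\,\pi_{t+1}(a)/\mu_p(a)$. It is $\F_t$-measurable and at most $4\eta$, so $\zeta|Z_I|\le1$. By (\ref{eq:mgf}),
\[
\log\E[e^{\zeta Z_I}\mid\F_t]\le\zeta\Big(29+\frac{20}L\Big)\frac{n^2}W\le\zeta\,\frac{n\beta}2 .
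\]
Thus $X_I=\frac\zeta2(Z_I-n\beta/2)$ satisfies (\ref{eq:hyp}), and $\eta R_I\le\mu_p(a)X_I$. By (\ref{eq:conc}) with $\omega_p=\mu_p$, inequality (\ref{eq:c2}) holds outside a further event of probability $e^{-L}$.

The four failure probabilities sum to at most $4AK'2^{-L}$.
\end{proof}

\subsection{Step 2: Bounding the Actor Error}

\begin{theorem}[Actor Update]\label{thm:actor}
Let $E_0=3L/\eta+\eta M^2K'/2$. With probability at least $1-\delta/2$, every policy $\pi$ satisfies
\[
\sum_{k\le\bar K}\sum_h\E_\pi\big[V_{k,h}(s_h)-Q_{k,h}(s_h,a_h)\big]\le HE_0+1 .
\]
\end{theorem}

\begin{proof}
Let $E_h(s)=\max_a\sum_{k\le\bar K}(V_{k,h}(s)-Q_{k,h}(s,a))$, which is at most $\bar KB$. Add (\ref{eq:c1}), (\ref{eq:c2}) and the bound of Lemma~\ref{lem:hedge} with $R=2M$, and use $\log A\le L$. For each fixed $h$ and $s$ this gives
\[
\PP(E_h(s)>E_0)\le4AK'2^{-L}.
\]
By Lemma~\ref{lem:dominate}, the sum in the theorem is at most $HE_0+N$ for all $\pi$ simultaneously, where
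\[
N=2d\bar KB\sum_h\lambda_h\{s:E_h(s)>E_0\}.
\]
The measures $\lambda_h$ are not random. By Fubini's theorem, $\E N\le240\,dAH^3K^22^{-L}\le\delta/2$. Markov's inequality gives $N\le1$ with probability at least $1-\delta/2$.
\end{proof}

\subsection{Step 3: Bounding the Cost of Optimism}

\paragraph{Proof of Theorem~\ref{thm:main}.}
Since $Q_{k,h}=3-r_{k,h}+P_hV_{k,h+1}$, telescoping gives, for every $\pi$,
\[
\sum_h\E_\pi[V_{k,h}-Q_{k,h}]=\int V_{k,1}\,\mathrm d\rho-3H+J_k(\pi).
\]
Subtracting the same identity for $\pi_k$ and using (\ref{eq:values}), we obtain
\begin{equation}\label{eq:decomp}
J_k(\pi)-J_k(\pi_k)=\sum_h\E_\pi[V_{k,h}-Q_{k,h}]+\sum_h\E_{\pi_k}\big[(1-\chi_{k,h})Q_{k,h}+\chi_{k,h}\beta_{k,h}\big].
\end{equation}
Theorem~\ref{thm:actor} bounds the total of the first term. The second term contributes at most $BHW$ in phase one.

Consider a phase $p\ge2$, and let $\bar n_{p,h}=\min\{n_{p,h},W/64\}$. At a fixed pair, the sum of $(1-\chi_{k,h})B+\chi_{k,h}\beta_{k,h}$ over the phase is at most $nB+64n$ if $n<\infty$, and it equals $WB$ otherwise. In both cases it is at most $64B\bar n_{p,h}$. By Lemma~\ref{lem:sampling}, the contribution of the phase is at most
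\[
C_p=128B\sum_h\E_{\mu_p}\big[\bar n_{p,h}(s_h,a_h)\big]\le2BHW .
\]

The variable $C_p$ is known at the end of phase $p-1$. We bound its mean given the start of that phase. Draw $(s_h,a_h)$ under $\mu_p$, independently of the pilot vectors. The law of its feature is at most $2\nu_{p,h}$. By Lemma~\ref{lem:cover}, a batch of size $n/(2L)$ fails to cover it with probability at most $8dL/n$. Thus $n$ fails to pass with probability at most $8dL^2/n$. There are at most $L$ candidate lengths, and
\[
\bar n_{p,h}\le2L+\sum_nn\,\mathbf 1\{n\text{ does not pass}\}.
\]
The mean of $\bar n_{p,h}$ is therefore at most $10dL^3$, and that of $C_p$ is at most $1280BHdL^3$. By Lemma~\ref{lem:chernoff}, with probability at least $1-\delta/2$,
\[
\sum_{p\ge2}C_p\le2560\,BHdL^3\,\bar K/W+2BHWL .
\]

Finally, $E_0=144L^2B^2W+8LK'/(3W)$. Summing (\ref{eq:decomp}) over $k$, we find that with probability at least $1-\delta$,
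\[
\Reg_K=O\Big(H^3L^2W+\frac{H^2dL^3K}W\Big)=O\big(H^{5/2}L^{5/2}\sqrt{dK}\big).
\]
This completes the proof. \qed

\section{Proofs of the Proposition, Lemmas and Remaining Results}\label{app:rest}

\paragraph{Proof of Proposition~\ref{prop:block}.}
Condition on $\F_t$ throughout, omit $h$, and write $\phi=\phi(s,a)$ and $\nu=\nu_{p,h}$. A list of at least $n/2$ independent draws from $\nu$ contains $L$ disjoint batches of size $n/(2L)$. By soundness,
\begin{equation}\label{eq:covered}
\text{such a list fails to cover $\phi$ with probability at most }2^{-L}.
\end{equation}

Let $\kappa(x)=m\,c_1(\phi;(x,g))$ and $\bar x=\int\kappa(x)x\,\mathrm d\nu(x)$. Both depend only on $(m,g)$, which is independent of $\F_{t+n}$ by Lemma~\ref{lem:sampling}. With $\bar w=\frac1n\sum_{k\in I}w_k$, we have $U_I=n\phi^\top\bar w$ and
\begin{equation}\label{eq:split}
Y_I^\circ=\sum_{k\in I}\big(\kappa(x_k)y_k-\bar x^\top w_k\big)+n\,\bar x^\top\bar w .
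\end{equation}
Given $(m,g)$, the first term is a sum of martingale differences. In the second term, $\bar x$ and $\bar w$ are independent.

\emph{The mean.} Fix $m$, and let $D=(z_1,\dots,z_m)$ be i.i.d.\ with law $\nu$. Permuting the list permutes its weights. Hence
\[
\E[\bar x\mid m]=m\,\E[c_1(\phi;D)z_1]=\E\sum_ic_i(\phi;D)z_i=\PP(D\text{ covers }\phi)\,\phi .
\]
By (\ref{eq:covered}) and (\ref{eq:split}), $|\E[Y_I^\circ-U_I]|\le nB2^{-L}$.

\emph{The martingale term.} The same symmetry gives
\[
\E\Big[\int\kappa^2\,\mathrm d\nu\ \Big|\ m\Big]=m\,\E\|c(\phi;D)\|_2^2\le n .
\]
The first term of (\ref{eq:split}) thus has second moment at most $n^2B^2$.

\emph{The shared term.} Fix $m$ and $\bar w$. Let $D=(z_1,\dots,z_{m+1})$ be i.i.d.\ with law $\nu$, and put $b_i=z_i^\top\bar w\in[0,B]$. Let $D^{(j)}$ be the list without $z_j$, and let $c^{(j)}\in\mathbb R^{m+1}$ be its weight vector, with a zero inserted at position $j$. Writing the square of the integral with two independent variables and using symmetry,
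\[
\E[(\bar x^\top\bar w)^2\mid m,\bar w]=m^2\,\E\big[c_1^{(2)}b_1\,c_2^{(1)}b_2\big]=\frac m{m+1}\,\E\Xi,\qquad \Xi=\sum_{i,j}c_i^{(j)}c_j^{(i)}b_ib_j .
\]
We always have $|\Xi|\le B^2\sum_j\|c^{(j)}\|_2^2\le(m+1)B^2$.

Suppose that every $D^{(j)}$ covers $\phi$. By (\ref{eq:covered}), this fails with probability at most $(m+1)2^{-L}$. Let $c=c(\phi;D)$ and $\Delta^{(j)}=c^{(j)}-c$. Then $\sum_i\Delta_i^{(j)}z_i=0$. A minimum-norm solution is orthogonal to all such vectors, so
\[
\sum_i\Delta_i^{(j)}b_i=0,\qquad \|\Delta^{(j)}\|_2^2=u(\phi;D^{(j)})-u(\phi;D).
\]
Substitute $c^{(j)}=c+\Delta^{(j)}$ in $\Xi$. Both cross terms vanish by the first identity, and the second gives
\[
\Xi=(\phi^\top\bar w)^2+\sum_{i,j}\Delta_i^{(j)}\Delta_j^{(i)}b_ib_j\le B^2+B^2\sum_j\big(u(\phi;D^{(j)})-u(\phi;D)\big).
\]

Let $\bar u_m\in[0,1]$ be the mean of $\min\{1,u(\phi;\cdot)\}$ for a list of $m$ independent draws. In the last display all values of $u$ are at most one. The differences of the truncated values are nonnegative on every outcome. Hence
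\[
\E[(\bar x^\top\bar w)^2\mid m,\bar w]\le B^2\big(1+n(\bar u_m-\bar u_{m+1})+n(n+1)2^{-L}\big).
\]
Average over the $n/2$ values of $m$. The middle term telescopes and contributes at most $2$. The last term is at most $1$, because $n\le K$. Thus $\E(\bar x^\top\bar w)^2\le4B^2$.

\emph{Conclusion.} By (\ref{eq:split}), $\E Y_I^2\le\E(Y_I^\circ)^2\le(nB+2nB)^2=9n^2B^2$. The inequality $|y-\clip_c(y)|\le y^2/(4c)$ shows that clipping changes the mean by at most $9n^2/(4W)$. Since $2^L\ge BW$ and $n\ge2$, we also have $nB2^{-L}\le n^2/(2W)$. The total bias is at most $3n^2/W$. \qed

\paragraph{Proof of Lemma~\ref{lem:chernoff}.}
We have $e^z\le1+2z$ on $[0,1]$. Hence $\exp(\sum_{i\le j}(Z_i-2\E[Z_i|\mathcal G_{i-1}]))$ is a supermartingale, and Markov's inequality applies. \qed

\paragraph{Proof of Lemma~\ref{lem:cover}.}
Let $\Pi$ be the orthogonal projection of $\mathbb R^{m+1}$ onto $\{c:\sum_{i=0}^mc_ix_i=0\}$. The trace of $I-\Pi$ is at most $d$, so $\E(1-\Pi_{00})\le d/(m+1)$ by symmetry. Suppose $\Pi_{00}\ge1/2$, and let $c$ be column $0$ of $\Pi$ divided by $\Pi_{00}$. Then $c_0=1$, $\sum_ic_ix_i=0$ and $\|c\|_2^2=1/\Pi_{00}\le2$, so $x_0$ is covered. By Markov's inequality, $\PP(\Pi_{00}<1/2)\le2d/(m+1)$. \qed

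\paragraph{Proof of Lemma~\ref{lem:dominate}.}
We use a barycentric spanner \citep{awerbuch}. Choose features $\phi(s^i,a^i)$, $i\le d'$, that form a basis of the span of all features and whose volume is at least half the supremum over such bases. By Cramer's rule, every feature is a combination of them with coefficients in $[-2,2]$. Assumption~\ref{as:P} gives $P_h(\cdot|s,a)\le2\sum_iP_h(\cdot|s^i,a^i)$. Let $\lambda_{h+1}$ be the average of these $d'\le d$ measures. \qed

\paragraph{Proof of Lemma~\ref{lem:sampling}.}
Since $|\hQ_{k,h}|\le M$, one update changes a log-probability by at most $2\eta M=2/(3BW)$. Fewer than $2W$ updates separate $\pi_k$ from either reference policy. Over $H$ steps, the logarithm of the likelihood ratio is thus at most $4H/(3B)<\log2$ in absolute value. This proves part 1, and it shows that the thinning probabilities are at most one.

A change of measure shows that thinning toward $\mu$ accepts with probability $1/2$, and that an accepted prefix has its law under $\mu$. This proves part 2.

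The bounds in part 3 follow by backward induction from $3-r_{k,h}\ge1\ge\beta_{k,h}$, with upper bound $3(H-h+1)$ at step $h$. The same induction applies to the sampled returns. Linearity holds with $w_{k,h}=\int(3+V_{k,h+1})\,\mathrm d\psi_h-\xi_{k,h}$. Comparing (\ref{eq:return}) with (\ref{eq:values}) shows that $\tilde y_h$ has mean $U_{k,h}(s_h,a_h)$ given $\F_{k-1}$ and the prefix up to $(s_h,a_h)$. Given this prefix, the coin is independent of $\tilde y_h$. On rejection, $x_{k,h}$ and $y_{k,h}$ are both zero. The formula for the conditional mean follows. \qed

\paragraph{Proof of Theorem~\ref{thm:speed}.}
\emph{Part 1.} Put $\delta'=\delta/5$ and
\[
H=\Big\lceil\frac{\log(T/\delta')}{1-\gamma}\Big\rceil,\qquad K=\lceil2(1-\gamma)T+\log(1/\delta')\rceil+1 .
\]
Add an absorbing state with zero reward and its own feature coordinate, entered with probability $1-\gamma$ after each step. The constant $1$ equals $\phi^\top\psi(\mathcal S)$, so this is a linear MDP of dimension $d+1$. The first $H$ steps of a segment between restarts form one of its episodes. The learner acts arbitrarily in any later steps.

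Let segment $k$ start at time $t_k$. Give it the frozen reward $\bar r_k=r_{t_k-1}$ if $t_k\le T$, and zero otherwise. For the analysis, continue the process beyond $T$ until $K$ episodes are complete. The learner has the feedback it needs for $\bar r_k$, because $\rex$ is fixed and $\rin_{t_k-1}$ is known. Let $\bar J_k$ denote the episodic value under $\bar r_k$, and let $l_k$ be the length of segment $k$ truncated at $H$. Each of the following holds with probability at least $1-\delta'$.
\begin{enumerate}
\item[(a)] At most $K$ segments start by time $T$. This is Lemma~\ref{lem:chernoff}.
\item[(b)] None of these segments is longer than $H$, since $T\gamma^H\le\delta'$.
\item[(c)] The bound of Theorem~\ref{thm:main} holds for the values $\bar J_k$.
\item[(d)] The total frozen reward collected in the episodes is at least $\sum_k\bar J_k(\pi_k)-2H\sqrt{KL}$. This is the Azuma--Hoeffding inequality.
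\item[(e)] For every $\pi$, $\sum_k(l_k-\E l_k)\int\bar r_k\,\mathrm d\nu^\pi\le2H\sqrt{KL}+1$.
\end{enumerate}
To prove (e), note that $l_k$ is independent of the past and of $\bar r_k$. For a fixed pair, $\sum_k(l_k-\E l_k)\bar r_k(s,a)$ is at most $2HK$, and it exceeds $2H\sqrt{KL}$ with probability at most $e^{-2L}$. By Lemma~\ref{lem:dominate}, the state marginal of every $\nu^\pi$ is at most $\rho+2d\lambda$ for one probability measure $\lambda$. As in Theorem~\ref{thm:actor}, the contribution of the exceptional states is bounded, for all $\pi$, by a variable of mean at most $6dAHKe^{-2L}\le\delta'$.

On event (b), replacing each $r_t$ by the frozen reward of its segment changes each of the two sums in $T\mathcal R_T$ by at most $HTv_T$. Completing the last segment adds at most $2H$ to the collected reward. Moreover,
\[
\E l_k\int\bar r_k\,\mathrm d\nu^\pi\le\frac1{1-\gamma}\int\bar r_k\,\mathrm d\nu^\pi\le\bar J_k(\pi)+\frac{2\gamma^H}{1-\gamma},
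\]
and at most $T$ of the rewards $\bar r_k$ are nonzero. Combining these facts gives
\[
T\mathcal R_T\le\tO(H^{5/2}\sqrt{dK})+2HTv_T .
\]
Substituting $H$ and $K$ proves the claim.

\emph{Part 2.} Take a start state with $d-2$ actions and two absorbing states, with rewards one and zero. Action $a$ leads to the first of them with probability $q_a$. Give each start action and each absorbing state its own feature coordinate. Each segment is then one pull of a Bernoulli bandit.

The expected number of later steps of segment $k$ up to time $T$ is $\sigma_k=\sum_{i=1}^{T-t_k}\gamma^i$. The best policy has value $\gamma q^*$, where $q^*=\max_aq_a$, and $\E\sum_k\sigma_k\le\gamma T$. Hence
\[
T\,\E\mathcal R_T\ge\E\sum_k\sigma_k\big(q^*-q_{a_{t_k}}\big).
\]
Let $N=\lfloor(1-\gamma)T/4\rfloor\ge d$. A binomial variable is at least the integer part of its mean with probability at least $1/2$. With this probability, at least $N$ segments start by time $T/2$, and each of them has $\sigma_k\ge1/(4(1-\gamma))$.

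Given the restart times, the learner is a randomized bandit algorithm. The proof of Theorem~5.1 in \citet{auer} gives a prior on $(q_a)$ under which every algorithm has expected regret $\Omega(\sqrt{(d-2)N})$ in $N$ pulls. Thus $T\,\E\mathcal R_T=\Omega(\sqrt{dN}/(1-\gamma))$ for some instance, as claimed.

\emph{Part 3.} At the start state, action $i\in\{1,2\}$ enters a deterministic chain of $j$ states, the last of which is absorbing. One coordinate for each start action and each chain state gives $d=2j+2$. The only rewards are intrinsic rewards $z_t(i)\in[0,jv]$ at the two chain ends, with $z_0=0$. The oracle lowers $z(i)$ by $v$ when $s_t$ is in chain $i$ and raises it by $v$ otherwise, staying within $[0,jv]$.

When the learner is at the end of a chain, it has spent the last $j$ steps in that chain. The reward there is then zero, and the reward at the other end is $jv$. The learner therefore collects nothing. For $t>j$ it is at a chain end with probability $\gamma^j$, so $\E[z_t(1)+z_t(2)]\ge\gamma^jjv$. The policy that chooses chain $i$ has value $\gamma^jz_t(i)$. Averaging over these two policies gives
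\[
\E\mathcal R_T\ge\tfrac12\gamma^{2j}jv(1-j/T).
\]
Finally, $\gamma^j\ge\gamma^{1/(1-\gamma)}\ge1/4$. \qed

\paragraph{Proof of Corollary~\ref{cor:gradient}.}
Let $\bar\ell_k(\varphi)=J_\varphi(\pi_k)+f(\varphi)$. It differs from $\E[\ell_k(\varphi)|\F_{k-1}]$ by a term independent of $\varphi$. For every mixture $\pi$,
\[
K\Phi(\pi)\le\sum_k\big(J_{\varphi_k}(\pi)+f(\varphi_k)\big)\le\Reg_K+\sum_k\bar\ell_k(\varphi_k),
\]
while $K\Phi(\bar\pi)=\min_\varphi\sum_k\bar\ell_k(\varphi)$. Put $g_k=\nabla\ell_k(\varphi_k)$ and $\varepsilon_k=\E[g_k|\F_{k-1}]-g_k$. By convexity, for every $\varphi$,
\[
\sum_k\big(\bar\ell_k(\varphi_k)-\bar\ell_k(\varphi)\big)\le\sum_k\langle g_k,\varphi_k-\varphi\rangle+\sum_k\langle\varepsilon_k,\varphi_k-\varphi_1\rangle+D\Big\|\sum_k\varepsilon_k\Big\|_2 .
\]
For step size $\alpha$, the first term is at most $D^2/(2\alpha)+\alpha G^2K/2$ \citep{zinkevich}, which here equals $DG\sqrt K$. The second term has mean zero, and the third has mean at most $DG\sqrt K$. Theorem~\ref{thm:main} and $\Reg_K\le2HK$ give $\E\Reg_K\le\tO(H^{5/2}\sqrt{dK})$. Divide by $K$. \qed

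\paragraph{Proof of Corollary~\ref{cor:tracking}.}
Let $N$ be the restart period, and let $\Delta$ be the variation of the reward within one run. During that run, the value of each policy differs from its first value by at most $H\Delta$. The tracking error summed over the run thus exceeds its regret by at most $2HN\Delta$. Apply Theorem~\ref{thm:main} to every run, padding the last with zero rewards. The average tracking error is at most $\tO(H^{5/2}\sqrt{d/N})+2HNv$. The stated choice of $N$ gives the result. \qed

\paragraph{Proof of Theorem~\ref{thm:tabular}.}
If $\theta>1$ or $K<SA$, the claim follows from $\Reg_K\le2HK$. Assume otherwise, and let $\iota=\log(2HSA/\delta)$. By induction, $0\le\hQ_{k,h}\le(H-h+1)/H$. Define the Bellman error
\[
\mathcal E_{k,h}=\hQ_{k,h}-\frac{2-r_{k,h}}{2H}-P_h\hV_{k,h+1}\in[-1,1].
\]
Telescoping as in (\ref{eq:decomp}) gives
\begin{equation}\label{eq:tddecomp}
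\frac{J_k(\pi)-J_k(\pi_k)}{2H}=\sum_h\E_\pi[\hV_{k,h}-\hQ_{k,h}]+\sum_h\E_\pi[\mathcal E_{k,h}]-\sum_h\E_{\pi_k}[\mathcal E_{k,h}].
\end{equation}
By Lemma~\ref{lem:hedge}, the first term sums over $k$ to at most $H^2(\log A)/\theta+\theta K$.

For the second term, fix a reachable triple $(h,s,a)$ and omit it from the notation. Let $q_k>0$ be its probability under $\pi_k$. Each action probability shrinks by at most a factor $e^{-\theta/H}$ in one update, so $q_{k+1}\ge e^{-\theta}q_k$. Also,
\[
0\le\E[\hQ'_k|\F_{k-1}]=\hQ_k-q_k\mathcal E_k .
\]
Put $z_k=\theta\hQ_k/q_k$ and $x_k=\theta\mathcal E_k\in[-\theta,\theta]$. Then $z_k\ge x_k$ and $\E[z_{k+1}|\F_{k-1}]\le e^{-\theta}(z_k-x_k)$. Therefore
\[
e^{x_k}\,\E[1+z_{k+1}|\F_{k-1}]\le e^{x_k}+z_k-x_k\le1+z_k+\theta^2\le e^{\theta^2}(1+z_k).
\]
Thus $(1+z_{k+1})\exp(\sum_{i\le k}x_i-k\theta^2)$ is a supermartingale with initial value one. By Markov's inequality and a union bound, with probability at least $1-\delta/2$, every reachable triple has $\sum_k\mathcal E_k\le\iota/\theta+\theta K$. The second term of (\ref{eq:tddecomp}) then sums to at most $H(\iota/\theta+\theta K)$ for every $\pi$.

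The last term of (\ref{eq:tddecomp}), including its sign, is the conditional mean of $\sum_{h,s,a}(\hQ'_{k,h}-\hQ_{k,h})(s,a)\in[-H,H]$. At each triple,
\[
\sum_k(\hQ'_k-\hQ_k)=\hQ_{K+1}+(1-e^{-2\theta})\sum_k\hQ'_k\le1+2\theta K .
\]
By the Azuma--Hoeffding inequality, this term sums to at most $HSA(1+2\theta K)+H\sqrt{2K\iota}$ with probability at least $1-\delta/2$. Adding the three bounds gives
\[
\Reg_K=O\Big(H^2\Big(\frac\Lambda\theta+\theta SAK+SA+\sqrt{K\iota}\Big)\Big)=O\big(H^2\sqrt{SAK\Lambda}\big).
\]
This completes the proof. \qed

\end{document}
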